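# When the average cost Bellman equation of a finite POMDP has a continuous solution for all stage and switching costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the finite POMDPs whose average cost Bellman equation has a continuous solution for every choice of costs, including costs for switching between auxiliary modes. This happens if and only if, under every finite-memory controller, the recurrent states are accessible from all states and no two ergodic classes induce the same law on the signals and the memory. For rational data this condition is decidable, although it is undecidable whether the optimal average cost is independent of the initial distribution for all costs. The condition becomes weak accessibility under full observation, and a unichain condition under no observation. For almost every sensor with at least two signals, weak accessibility alone suffices.

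*Keywords:* Partially observed Markov decision processes; Average cost; Unichain condition; Weak accessibility; Filter stability

## 1. Introduction

Our subject is the average cost control of a finite Markov chain whose state is hidden. A partially observed Markov decision process (POMDP) has a state space $S=\{1,\dots,N\}$, a finite action set $U$, and a finite signal set $Y$. Its dynamics are given by nonnegative matrices

$$M_{uy}(i,j)=\mathbf P(X_{t+1}=j,\ Y_{t+1}=y\mid X_t=i,\ U_t=u),$$

where each $P_u=\sum_y M_{uy}$ is stochastic. The initial state has a known distribution $b$ in the simplex $\Delta$. A policy makes each decision as a function of the signals received so far. A state $j$ is *accessible* from $i$ if a path of positive probability transitions, possibly of length zero, leads from $i$ to $j$.

An *ordinary cost* has the form $c_i(u)$. We also allow switching costs.- Together with $U_t$, the policy selects a *mode* $D_t$ from a finite set $D$. The mode has no effect on the dynamics.
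- The cost of stage $t$ is $c_{X_t}(U_t,D_t,R_t)$. Here $R_t=(D_{t-1},Y_t)$ records the previous mode and the latest signal, and $R_0$ is given.

Ordinary costs are a special case.

Let $V_T(b,r)$ be the optimal expected cost of $T$ stages when $R_0=r$. The optimal average cost $\lambda^*(b)=\lim_T V_T(b,r)/T$ exists [16]. We use row vectors, write $|z|$ for the $\ell_1$ norm, and extend functions on $\Delta$ homogeneously to all nonnegative vectors. Bellman's equation is

$$\lambda+h(b,r)=\min_{u,d}\Big\{b\,c(u,d,r)+\sum_y h\big(bM_{uy},(d,y)\big)\Big\},\qquad b\in\Delta,\ r\in D\times Y. \tag{1}$$

If $b_T$ denotes the posterior distribution of $X_T$, iterating (1) gives

$$T\lambda+h(b,r)=\min_\pi \mathbf E\Big[\sum_{t<T}c_{X_t}(U_t,D_t,R_t)+h(b_T,R_T)\Big]. \tag{2}$$

A bounded solution therefore yields $V_T=T\lambda+O(1)$, the identity $\lambda^*\equiv\lambda$, and an optimal stationary policy.

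For fully observed problems, Tsitsiklis [18] determined which structural assumption one should make. The unichain condition is NP-hard to check. Weak accessibility (WA) asks that all states that are recurrent under some stationary policy be accessible from one another. WA is easy to check, and it is necessary and sufficient for $\lambda^*$ to be constant for almost every cost. A related characterization for games with observed states appears in [1].

Under partial observation, WA is not enough. Ross [17] derived (1) from boundedness and equicontinuity of the relative discounted values. Starting with Platzman [15], many conditions on the data have been used to obtain (1), based on subrectangularity, renewal, coupling, accessibility or contraction [5,8,9,10,13]. Similar conditions are used to approximate $\lambda^*$ [2,6], which is impossible in general [14]. To our knowledge, none of these conditions has been shown to be necessary.

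We follow the approach of [18] and quantify over the costs. A *finite controller* consists of a finite set $Q$ and maps $\mu:Q\to U$ and $\delta:Q\times Y\to Q$. It uses $U_t=\mu(Q_t)$ and $Q_{t+1}=\delta(Q_t,Y_{t+1})$, so that $(X_t,Q_t)$ is a Markov chain. The *trace* of an ergodic (closed, irreducible) class of this chain is the law of $(Q_t,Y_{t+1})_{t\ge0}$ under the stationary distribution of the class. Two distinct classes with the same trace are *twins*.

**Accessible classes (AC):** If $(j,q)$ lies in an ergodic class of a finite controller, then $j$ is accessible from every state.

**Distinguishable classes (DC):** No finite controller has twin classes.

Thus DC permits several ergodic classes, provided that an observer can tell them apart. Our main result is that AC and DC together are necessary and sufficient for (1) to have a continuous solution for all costs, switching costs included. We also show that both conditions are decidable for rational data.

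The proof uses the vanishing discount method of [17], and exploits concavity as in [15]. The principle that a filter is stable when everything unobservable is forgotten is due, for uncontrolled chains, to van Handel [19]; see also [7]. Geometric filter stability under control was obtained in [12] for sensors of full rank. Our decision procedure combines the pairs of disjoint supports used in [4] with a subspace argument in the spirit of [3].

## 2. Characterization result

**Theorem 1.** *For a finite POMDP, the following are equivalent.*

(a) *Conditions AC and DC hold.*

(b) *For every finite mode set and every cost, (1) has a solution with $h$ continuous.*

(c) *For every finite mode set and Lebesgue almost every cost, (1) has a solution with $h$ continuous.*

*In this case $h$ can be chosen concave and Hölder continuous with exponent $1/4$.*

We need some terminology. For a policy $\pi$, let $W_n(\pi)$ be the set of words $w=u_0y_1\cdots u_{n-1}y_n$ whose actions are the ones prescribed by $\pi$. Let $M_w$ be the corresponding matrix product. Then

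$$\sum_{w\in W_n(\pi)}|zM_w|\le|z|,$$

with equality when $z\ge0$. For $I\subseteq S$, let $I_{uy}$ be the set of $j$ such that $M_{uy}(i,j)>0$ for some $i\in I$. We write $\mathbf 1_i$ for the $i$th unit vector.

### 2.1. From arbitrary policies to finite controllers

A policy $\pi$ *hides* a pair $x,x'\in\Delta$ if $xM_w$ and $x'M_w$ have equal norms and disjoint supports for every $n\ge0$ and every $w\in W_n(\pi)$.

**Lemma 1.** *DC fails if and only if some policy hides some pair. For rational data, this is decidable.*

**Proof.** Let $E,E'$ be twins. Their stationary distributions have the same marginal on $Q$. For $q$ of positive probability, let $x_q$ and $x'_q$ be the two conditional distributions of the state given $q$. Equality of the traces gives

$$|x_qM_w|=|x'_qM_w| \tag{3}$$

for every word of the controller started at $q$. The supports remain disjoint because $E$ and $E'$ are closed and disjoint. Hence this pair is hidden.

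For the converse, consider disjoint, possibly empty, sets $I,J\subseteq S$. Call $u$ *safe* for $(I,J)$ if $I_{uy}\cap J_{uy}=\emptyset$ for all $y$. Define

$$Z_0(I,J)=\Big\{z\in\mathbb R^N:\ \operatorname{supp}z\subseteq I\cup J,\ \sum_i z_i=0\Big\},$$

$$Z_{n+1}(I,J)=\big\{z\in Z_0(I,J):\ \text{for some safe }u,\ zM_{uy}\in Z_n(I_{uy},J_{uy})\text{ for all }y\big\}.$$

By induction, these sets are finite unions of subspaces and decrease with $n$. A decreasing chain of algebraic sets terminates, by Hilbert's basis theorem. So for some $n$ we have $Z_{n+1}=Z_n$ for all pairs $(I,J)$, and nothing changes afterwards. Denote the limit by $Z$, and consider the statement

(∗) Some $Z(I,J)$ contains a nonzero vector that is nonnegative on $I$ and nonpositive on $J$.

Suppose that $\pi$ hides $(x,x')$. Induction on $n$ shows that, for every word $w$ of $\pi$,

$$(x-x')M_w\in Z_n(\operatorname{supp}xM_w,\ \operatorname{supp}x'M_w).$$

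Taking the empty word gives (∗).

Now assume (∗). Let $Q$ be the finite set of triples $(I,J,L)$, where $L$ is a maximal subspace contained in $Z(I,J)$. Given $q=(I,J,L)$, the space $L$ is covered by finitely many subspaces of the form

$$\{z:\ zM_{uy}\in L_y\text{ for all }y\},$$

where $u$ is safe and $(I_{uy},J_{uy},L_y)\in Q$ for each $y$. A real vector space is not a finite union of proper subspaces, so one of these contains $L$. Use it to define

$$\mu(q)=u,\qquad \delta(q,y)=(I_{uy},J_{uy},L_y).$$

Under this controller, the sets

$$F=\{(i,(I,J,L)):i\in I\},\qquad F'=\{(j,(I,J,L)):j\in J\}$$

are closed and disjoint.

Rescale the vector in (∗) as $z=x-x'$, where $x,x'\in\Delta$ are supported in $I$ and $J$. Start the controller at a triple $(I,J,L)$ with $z\in L$. Each $zM_w$ belongs to the subspace of the current memory state, so its entries sum to zero. The process $(Q_t,Y_{t+1})$ therefore has the same law under $x$ and under $x'$.

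Take the Cesàro limit of the time shifts of this law. It is a mixture of traces of classes in $F$, and also a mixture of traces of classes in $F'$. Each trace is an ergodic stationary law, being a factor of an irreducible stationary Markov chain. Distinct ergodic laws are mutually singular. Hence the two mixtures share a trace, and DC fails.

We have shown that (∗) is equivalent to the failure of DC. With rational data, each $Z_n(I,J)$ can be computed as a list of rational subspaces. Equality of two such unions can be tested by inclusions between their members. We can thus compute $Z$, and check (∗) by linear programming. □

Let $S^*$ be the set of states accessible from every state. No transition leaves $S^*$.

**Lemma 2.** *Let $n_0=2^N$. AC holds if and only if $\mathbf P(X_{n_0}\in S^*)>0$ for every initial state and every policy.*

**Proof.** Suppose that an ergodic class contains $(j,q)$ with $j\notin S^*$. By irreducibility the class contains no state of $S^*$. Starting from $(j,q)$, the controller never reaches $S^*$.

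Conversely, let $\mathcal F_0$ consist of all subsets of $S\setminus S^*$. Let $\mathcal F_{n+1}$ consist of those $I\in\mathcal F_0$ for which some $u$ satisfies $I_{uy}\in\mathcal F_n$ for all $y$. These families decrease, and are constant from $n_0$ on.

If some policy started at $i$ avoids $S^*$ through time $n_0$ with probability one, then $\{i\}\in\mathcal F_{n_0}$. Form a controller with memory $\mathcal F_{n_0}$ that uses a witnessing action $u$ at $I$ and then moves to $I_{uy}$. The set $\{(j,I):j\in I\}$ is nonempty and closed. Any ergodic class inside it violates AC. □

### 2.2. A contraction estimate

Given nonnegative vectors $x,x'$, write $x_w=xM_w$ and $x'_w=x'M_w$. Call $w$ *good* if $|x'_w|<|x_w|$. For a good word, put

$$\theta_w=\frac{|x'_w|}{|x_w|},\qquad e_w=x'_w-\theta_wx_w.$$

The vector $e_w$ measures how far $x'_w$ is from being proportional to $x_w$.

**Lemma 3.** *Under DC, there is a geometrically decaying sequence $\varepsilon_n$ such that, for every policy $\pi$ and all $x,x'\ge0$ of norm at most one,*

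$$\sum_{w\in W_n(\pi),\ w\text{ good}}|e_w|\le\varepsilon_n|x'|^{1/4}.$$

**Proof.** For $a,b\in\Delta$ with disjoint supports, define

$$\Psi_n(a,b,\pi)=\sum_{w\in W_n(\pi)}\sqrt{|aM_w|\,\big|(bM_w-aM_w)^+\big|}.$$

Each term is at most $(|aM_w|+|bM_w|)/2$, so $\Psi_n\le1$. Equality holds exactly when $aM_w$ and $bM_w$ have equal norms and disjoint supports for every $w\in W_n(\pi)$. This property for length $n+1$ implies it for length $n$.

With the product topology on policies, the set of triples $(a,b,\pi)$ is compact and $\Psi_n$ is continuous. The compact sets $\{\Psi_n=1\}$ decrease, and by Lemma 1 their intersection is empty. Consequently there are $k\ge1$ and $\kappa\in(0,1)$ with $\Psi_k\le\kappa$ everywhere.

For a signed vector $z$, let $\phi(z)=\sqrt{|z^+|\,|z^-|}$. We claim that

$$\sum_{w\in W_n(\pi)}\phi(zM_w)\le\kappa^{\lfloor n/k\rfloor}\phi(z). \tag{4}$$

Since $(zM_w)^\pm\le z^\pm M_w$, the Cauchy–Schwarz inequality bounds the left side by $\phi(z)$. A continuation of a policy is again a policy, so it remains to treat $n=k$ and $\phi(z)>0$.

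After scaling, and changing sign if necessary, we have $z=a-\theta b$, where $a,b\in\Delta$ have disjoint supports and $0<\theta\le1$. Then

$$(zM_w)^+\le aM_w,\qquad (zM_w)^-\le\theta\,(bM_w-aM_w)^+.$$

The left side of (4) is thus at most $\sqrt\theta\,\Psi_k\le\kappa\phi(z)$, which proves the claim.

Let $w$ be good. The entries of $e_w$ sum to zero, so its positive and negative parts both have norm $\sigma_w=|e_w|/2$. Also $\sigma_w\le\theta_w|x_w|$. Hence the interval

$$\Big[\theta_w-\frac{\sigma_w}{2|x_w|},\ \theta_w\Big]$$

lies in $[0,1]$. For $\theta$ in this interval, $(x'-\theta x)M_w$ is within distance $\sigma_w/2$ of $e_w$, so its $\phi$-value is at least $\sigma_w/2$. Integrating over $\theta$ and using (4), we obtain

$$\sum_{w\text{ good}}\frac{\sigma_w^2}{4|x_w|}\le\kappa^{\lfloor n/k\rfloor}\int_0^1\phi(x'-\theta x)\,d\theta\le\kappa^{\lfloor n/k\rfloor}|x'|^{1/2}.$$

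Since $\sum_w|x_w|\le1$, Cauchy–Schwarz gives the result with $\varepsilon_n=4\kappa^{\lfloor n/k\rfloor/2}$. □

### 2.3. Discounted values

After an affine change, assume that all costs lie in $[0,1]$. Fix a discount factor $\alpha\in[1/2,1)$. Let $J_\alpha(x,r)$ be the optimal discounted cost, and let $v$ be its minimum over $x\in\Delta$ and all $r$. Put

$$g(x,r)=J_\alpha(x,r)-v|x|,\qquad H=\max_{b\in\Delta,\,r}g(b,r).$$

The function $g$ is an infimum of linear functions of $x$, and $0\le g(x,r)\le H|x|$. It is therefore concave, superadditive and nondecreasing in $x$. Since $r$ affects only the first stage, $|g(x,r)-g(x,r')|\le|x|$.

The discounted Bellman equation reads

$$g(x,r)=\min_{u,d}\Big\{x\,\hat c(u,d,r)+\alpha\sum_y g\big(xM_{uy},(d,y)\big)\Big\}, \tag{5}$$

where $\hat c=c-(1-\alpha)v$ has entries in $[-1,1]$. Along a fixed policy the second argument of $g$ is determined by the word, and we often omit it.

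**Lemma 4.** *Under DC, with $K=3+\sum_{n\ge0}\varepsilon_n$,*

$$|g(b,r)-g(b',r)|\le K(1+H)\,|b-b'|^{1/4},\qquad b,b'\in\Delta.$$

**Proof.** We show that, for $x,x'\ge0$ of norm at most one,

$$g(x+x')-g(x)\le K(1+H)|x'|^{1/4}. \tag{6}$$

This suffices: take $x=\min(b,b')$ componentwise and $x'=b-x$, and use $g(x)\le g(b')$.

If $|x'|\ge|x|$, then $g(x+x')\le2H|x'|$ and (6) holds. Otherwise, follow a policy that attains the minimum in (5) at every $x_w$. Call a word *live* if all its prefixes, itself included, are good. For a live word let

$$G_w=g(x_w+x'_w)-(1+\theta_w)\,g(x_w).$$

Use the decision of this policy in (5) for both $x_w$ and $x_w+x'_w$. This gives

$$G_w\le|e_w|+\alpha\sum_{w'}\big[g(x_{w'}+x'_{w'})-(1+\theta_w)\,g(x_{w'})\big],$$

where $w'=wuy$ ranges over the one-step extensions of $w$.

If $w'$ is not live, the bracket is at most $2H|x'_{w'}|$. If $w'$ is live, the bracket equals $G_{w'}+(\theta_{w'}-\theta_w)g(x_{w'})$. The number $(\theta_{w'}-\theta_w)|x_{w'}|$ is the sum of the entries of $e_wM_{uy}$, so in this case the bracket is at most $G_{w'}+H|e_wM_{uy}|$. Therefore

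$$G_w\le(1+H)|e_w|+2H\sum_{w'\text{ not live}}|x'_{w'}|+\alpha\sum_{w'\text{ live}}G_{w'}.$$

Iterate this inequality from the empty word. The remainder after $n$ steps is at most $2H\alpha^n$. Of the non-live words that appear, none is a prefix of another, so their norms $|x'_{w'}|$ sum to at most $|x'|$. Lemma 3 now gives

$$G_\emptyset\le(1+H)(K-3)|x'|^{1/4}+2H|x'|.$$

Adding $\theta_\emptyset g(x)\le H|x'|$ proves (6). □

**Lemma 5.** *Under AC and DC, $H$ is bounded by a constant that depends only on the matrices $M_{uy}$.*

**Proof.** All constants below depend only on these matrices. Iterating (5) along any policy gives

$$g(x)\le n|x|+\sum_{w\in W_n}g(x_w). \tag{7}$$

Along a policy that is optimal for $x$, it also gives

$$\sum_{w\in W_n}g(x_w)\le2^n\big(g(x)+n|x|\big). \tag{8}$$

Let $p$ be the smallest positive entry of the matrices.

We first find a nearly best state in $S^*$. By concavity, $g(\mathbf 1_i,r)=0$ for some $i$ and $r$. Apply (8) to this point with $n=n_0$. By Lemma 2, some word in the sum satisfies $\mathbf 1_iM_w\ge p^{n_0}\mathbf 1_j$ with $j\in S^*$. By monotonicity, there is a constant $C_1$ such that $g(\mathbf 1_j,r)\le C_1$ for every $r$.

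Now let $(b,r)$ attain the maximum $H$. Some entry of $b$ is at least $1/N$, and $j$ is accessible from that state. So there is a word $w_0$ of length less than $N$ such that

$$z:=bM_{w_0}\ge\rho\,\mathbf 1_j,\qquad \rho=p^N/N.$$

Apply (7) to a policy that plays the actions of $w_0$ whatever the signals. This yields

$$H\le N+H(1-|z|)+g(z). \tag{9}$$

Write $z=x+(2/\rho)x'$ with $x=\rho\mathbf 1_j$, so that $x'\ge0$ and $|x'|\le\rho/2$. Choose $n$ with $K(2\varepsilon_n/\rho)^{1/4}\le\rho/4$. Follow an optimal policy for $x$ during $n$ steps, and put $z_w=zM_w$.

Over the words that are not good, $\sum|x_w|\le|x'|\le\rho/2$. Over the good words we therefore have $\sum|z_w|\ge\sum|x_w|\ge\rho/2$. It follows that

$$\sum_{w\text{ not good}}g(z_w)\le H(|z|-\rho/2).$$

For a good word, $z_w=L_wx_w+(2/\rho)e_w$, where $L_w=1+2\theta_w/\rho\le1+2/\rho$. The vectors $z_w$ and $L_wx_w$ have the same norm. By Lemma 4 and homogeneity,

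$$g(z_w)\le L_w\,g(x_w)+K(1+H)\,|z_w|^{3/4}\big(2|e_w|/\rho\big)^{1/4}.$$

Summing with the help of (8), Hölder's inequality and Lemma 3, we get

$$\sum_{w\text{ good}}g(z_w)\le(1+2/\rho)\,2^n(C_1+n)+(1+H)\rho/4.$$

By (7), $g(z)\le C_2+H(|z|-\rho/4)$ for a constant $C_2$. Substitution in (9) gives $H\le4(N+C_2)/\rho$. □

### 2.4. Proof of Theorem 1

Assume (a). By Lemmas 4 and 5, the functions $g$ are bounded and $1/4$-Hölder on $\Delta$, uniformly in $\alpha$. Along some sequence $\alpha\uparrow1$, they converge uniformly to a concave $1/4$-Hölder function $h$, and $(1-\alpha)v$ converges to some $\lambda$. The limit of (5) is (1). This proves (b), which implies (c).

It remains to show that, when (a) fails, there is no continuous solution on some nonempty open set of costs.

**Suppose that AC fails.** Let $(j,q)$ belong to an ergodic class, with $j$ not accessible from $i$. Let $S'$ be the set of states occurring in this class. None of them is accessible from $i$.

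Use a single mode, and take any cost within $1/4$ of the indicator of $S\setminus S'$. The controller shows that $\lambda^*(\mathbf 1_j)\le1/4$, whereas $\lambda^*(\mathbf 1_i)\ge3/4$. Hence (1) has no bounded solution.

**Suppose that DC fails.** Let $E,E'$ be twin classes of a controller $(Q,\mu,\delta)$. Take $D=Q$, so that $\delta(r)$ is defined for every $r\in D\times Y$. A decision $(u,d)$ is *obedient* at $r$ if $d=\delta(r)$ and $u=\mu(d)$. A stage $(i,u,d,r)$ is *on track* if the decision is obedient and $(i,d)\in E$. Consider costs within $\xi$ of $0$ at stages that are on track, and within $\xi$ of $1$ at all others.

We first normalize such a cost. The set $\hat E=\{(i,r):(i,\delta(r))\in E\}$ is closed under obedient decisions. The transition out of $(i,r)$ depends only on $(i,\delta(r))$, and $E$ is irreducible, so $\hat E$ contains a single ergodic class. Poisson's equation on $\hat E$ therefore has a solution $(\lambda_0,\psi)$. We may choose it linear in the on-track costs, and hence of size $O(\xi)$.

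Extend $\psi$ by zero and set

$$\tilde c_i(u,d,r)=c_i(u,d,r)-\lambda_0-\psi(i,r)+\sum_{y,j}M_{uy}(i,j)\,\psi(j,(d,y)).$$

For small $\xi$, the cost $\tilde c$ is zero on track and at least $1/2$ elsewhere. A pair $(\lambda,h)$ solves (1) for $c$ exactly when $\big(\lambda-\lambda_0,\ h(b,r)-b\,\psi(\cdot,r)\big)$ solves it for $\tilde c$. We may thus replace $c$ by $\tilde c$.

Suppose that $(\lambda,h)$ is a continuous solution. Costs are nonnegative, and obedience costs nothing when started in $\hat E$. Hence $\lambda=0$.

Let $(b,r)$ minimize $h$. The minimizing decision in (1) at this point must have zero expected cost. So $b$ is supported on $\{i:(i,q)\in E\}$, where $q=\delta(r)$. This set is the support of the vector $x_q$ in (3), and therefore $b\le Lx_q$ for some $L\ge1$.

Start instead from $b^\eta=(1-\eta)b+\eta x'_q$, with $0<\eta<1$. After any obedient history $w$ of positive probability, (3) shows that the posterior probability of $E'$ is

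$$\frac{\eta\,|x'_qM_w|}{|b^\eta M_w|}\ge\frac{\eta}{L}.$$

As long as the policy is obedient, each stage thus has conditional expected cost at least $\eta/(2L)$. The first disobedient stage costs at least $1/2$. Over $T\ge L/\eta$ stages, every policy therefore pays at least $1/2$ in expectation.

By (2), $h(b^\eta,r)\ge h(b,r)+1/2$. Letting $\eta\downarrow0$ contradicts continuity. □

## 3. Decidability result

The statements in Theorem 1 quantify over infinitely many controllers or costs. They can nevertheless be checked.

**Problem** BELLMAN. *Input:* Nonnegative rational matrices $M_{uy}$ such that $\sum_yM_{uy}$ is stochastic for each $u$.

*Question:* Does (1) have a continuous solution for every finite mode set and every cost?

**Theorem 2.** *Problem* BELLMAN *is decidable.*

**Proof.** Lemma 1 decides DC. The criterion for AC in Lemma 2 involves only finitely many policies, since the horizon is $n_0$. Apply Theorem 1. □

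The property characterized in [18] is weaker, since it asks only that $\lambda^*$ be constant. Under partial observation, that property has no decidable characterization.

**Proposition 3.** *For rational POMDPs, even with a single signal, it is undecidable whether $\lambda^*$ is constant for every ordinary cost. The same holds with "almost every" in place of "every."*

**Proof.** Let $\omega$ be the supremum, over input words, of the acceptance probability of a rational probabilistic automaton with initial state $i_0$. It is undecidable whether $\omega=1$ [11]. We use a reset construction of the kind found in [14]. Add two states $\top$ and $\bot$, and provide the following actions.

(a) Each letter acts as in the automaton, and sends $\top$ and $\bot$ to $\bot$.

(b) *Reset* sends every state to $i_0$.

(c) *Finish* sends the accepting states to $\top$, and all other states to $\bot$.

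(d) For each state $i$, including the new ones, *jump to $i$* sends $\top$ to $i$ and all other states to $\bot$.

Suppose that $\omega=1$, and scale the costs to $[0,1]$. For each $\eta>0$ there is an $\ell$ such that any state can be reached from any distribution in $\ell$ steps, with probability at least $1-\eta$. Together with concavity, this gives

$$\min_iV_T(\mathbf 1_i)\le V_T(b)\le\min_iV_T(\mathbf 1_i)+\ell+\eta T.$$

Thus $\lambda^*$ is constant for every cost.

Suppose that $\omega<1$, and start from $i_0$. Consider the first action of type (c) or (d) after the start or after a reset. It leaves mass at least $1-\omega$ at $\bot$, and this mass stays there until the next reset. Hence $\mathbf P(X_t=\top)\le\omega$ for all $t$.

Let the cost be the indicator of the states other than $\top$. Then $\lambda^*(\mathbf 1_{i_0})\ge1-\omega$, while $\lambda^*(\mathbf 1_\top)=0$. A gap persists on a neighborhood of this cost. □

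## 4. Discussion

The two conditions compared in [18] reappear as extreme cases of Theorem 1.

(a) *Full observation.* If $Y_t=X_t$, a trace determines its class, so DC holds. Every stationary policy is realized by a finite controller, so AC implies WA. Conversely, WA for the matrices $P_u$ implies AC, whatever the signals. Indeed, any state $j$ occurring in an ergodic class can be made recurrent by a stationary policy that follows shortest paths to $j$, using the state-action pairs of the class.

(b) *No observation.* With a single signal, the memory enters a cycle, with actions $u_1,\dots,u_n$, say. The ergodic classes over this cycle correspond to those of $P_{u_1}\cdots P_{u_n}$, and they all have the same trace. So DC is the unichain condition for periodic action sequences. It implies AC, because the states accessible from any given state carry a class over every cycle. Since powers of products are again products, this is Wolfowitz's condition [20]. That condition is NP-hard to check [4], and hence so is BELLMAN.

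We now argue that the first case is the typical one. Suppose that signals come from a *sensor*, meaning that $M_{uy}(i,j)=P_u(i,j)\,s_j(y)$ for probability distributions $s_j$ on $Y$.

**Theorem 4.** *Fix any transition matrices $P_u$ and any signal set with at least two elements. For Lebesgue almost every sensor, DC holds and the following are equivalent.*

(a) *AC holds.*

(b) *The function $\lambda^*$ is constant for almost every ordinary cost.*

(c) *Equation (1) has a continuous solution for every ordinary cost.*

*In particular, if the matrices $P_u$ satisfy WA, then all three hold for almost every sensor.*

**Proof.** Almost every sensor is strictly positive. Among such sensors, the ergodic classes of a controller do not depend on $s$. Up to relabeling there are countably many controllers. It therefore suffices to fix a controller and two classes $E\ne E'$, and to show that they are twins only on a null set of sensors.

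If no memory state $q$ occurs in both classes, they are never twins. Otherwise, let $a(s)$ and $a'(s)$ be the two stationary conditional distributions of $X_1$ given $Q_0=q$. They are rational functions of $s$, with supports independent of $s$. These supports are disjoint, since a common state $j$ would put $(j,\delta(q,y))$ in both classes.

Fix a signal $y$. If $E$ and $E'$ are twins, then

$$\sum_j\big(a_j(s)-a'_j(s)\big)\,s_j(y)=0.$$

The left side equals $1/3$ when $s_j(y)=2/3$ on the support of $a$ and $s_j(y)=1/3$ elsewhere. It is thus a nonzero rational function, and its zero set is null.

Under DC, (a) implies (c) by Theorem 1, and (c) implies (b) by (2). The argument for the failure of AC in Section 2.4 applies to ordinary costs, so (b) implies (a). □

For example, let the actions be permutations that generate a transitive group on $S$, and let the sensor emit one noisy bit. No action sequence mixes the states, and the sensor has rank at most two however large $N$ is. Theorem 4 still gives a continuous solution for almost every such sensor.

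Condition DC by itself characterizes the stability of the controlled filter. Let $b_n$ and $b'_n$ be the posteriors computed from priors $b$ and $b'$ along the same history.

**Proposition 5.** *DC holds if and only if $\mathbf E_b|b_n-b'_n|\to0$ for every policy and all priors with $\operatorname{supp}b\subseteq\operatorname{supp}b'$. In that case, whenever $b\le Lb'$, every policy satisfies*

$$\mathbf E_b|b_n-b'_n|\le(2L)^{3/4}\varepsilon_n.$$

**Proof.** Under DC, apply Lemma 3 with $x=b'$ and $x'=b/(2L)$. Every word of positive probability is good, and $\sum_w|e_w|=\mathbf E_b|b_n-b'_n|/(2L)$.

If DC fails, take a hidden pair $(x,x')$ and put $b=x$ and $b'=(x+x')/2$. Under the policy that hides the pair, $|b_n-b'_n|=1$ for all $n$. □

When the signals can never exclude a state, continuity plays no role in the characterization.

**Proposition 6.** *If no matrix $M_{uy}$ has a zero column, Theorem 1 remains true with "bounded" in place of "continuous."*

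**Proof.** Only the case in which DC fails needs a new argument. Use the cost $\tilde c$ of Section 2.4, and start from a prior of full support. Every posterior then has full support.

A bounded solution would have $\lambda=0$, and by (2) its minimizing policy would have finite expected total cost. Almost surely, this policy would eventually stay on track. There would then be a history, ending with memory $q$, and a state $i$ with $(i,q)\in E$, from which the policy stays obedient forever with positive probability.

Staying obedient is an event determined by the signals. It has positive probability under $x_q$, and hence under $x'_q$ by (3). The posterior after this history dominates a positive multiple of $x'_q$. With positive probability the process therefore remains in $E'$ forever, at infinite cost. This is a contradiction. □

The characterization has three limitations. First, switching costs cannot simply be dropped from the necessity half of Theorem 1. Take one signal and one action, which exchanges two states. Every ordinary cost gives a linear solution of (1), yet a controller with two alternating memory states has twin classes. Second, we have not characterized the existence of bounded discontinuous solutions outside the setting of Proposition 6. Third, the algorithm of Theorem 2 terminates by a chain condition, and we do not know the exact complexity of BELLMAN.
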